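\documentclass{llncs}

\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand{\ax}[1]{\textup{\textbf{(#1)}}}
\newcommand{\G}{\mathcal{G}(L)}

\begin{document}

\title{A short proof of the axiomatization of an importance index for $k$-ary games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A multicriteria model whose attributes have levels $0,\ldots,k$ is a $k$-ary
game, monotone or not. Ridaoui, Grabisch and Labreuche singled out an importance
index for these games by five axioms: linearity, null attribute, symmetry,
invariance (imposed attribute by attribute) and a modified efficiency. Their
route narrows down a general linear formula whose coefficients must then be
identified. We give a short, self-contained proof of their theorem and of its
converse, with no unknown coefficient and no recurrence. It rests on a basis of
games on which the axioms give the index at once.
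\end{abstract}

\section{Introduction}

Once preferences have been encoded in a numerical model, MultiCriteria Decision
Analysis has to explain that model, and the first question is usually how much
each attribute matters. With binary attributes the model is a cooperative game,
and the customary answer is the Shapley value \cite{Shapley}. With several levels
per attribute it is a $k$-ary, or multichoice, game \cite{HR}, which need not be
monotone. For this setting Ridaoui, Grabisch and Labreuche \cite{RGL} proposed an
index and stated that five axioms force it. The index was studied further in
\cite{RGLgai,RGLint,GLR}.

Their derivation is modelled on that of Weber \cite{Weber}. It starts from an
arbitrary linear formula, and each axiom gives a new representation with fewer
coefficients. Efficiency finally links the remaining coefficients by a system of
equations, which has to be solved.

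We return instead to Shapley's own argument. We choose a basis of games in each
of which some attributes receive zero and all the others receive the same amount,
so that a single equation settles each game. The unanimity games and the Dirac
games used in \cite{RGL} do not have this property, but the indicator functions
of cylinders do. This gives uniqueness in a few lines, for any number of
attributes and levels, and it remains only to check that the formula of
\cite{RGL} obeys the axioms. The proof uses no earlier result, not even Shapley's
theorem. The invariance axiom is understood attribute by attribute, as in
\cite[Section~4]{RGLint}; Remark~\ref{Rquant} shows that the theorem requires
this reading.

Section~\ref{Spre} fixes the notation and Section~\ref{Sbasis} motivates the
basis. The whole proof is in Section~\ref{Saxiom}. Two consequences follow
(Section~\ref{Sinter}), and then a comparison with earlier work
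(Section~\ref{Srela}).

\section{Preliminaries}\label{Spre}

Fix integers $n,k\geq 1$. The attributes form the set $N=\{1,\ldots,n\}$, and the
alternatives the set $L=\{0,\ldots,k\}^N$. Deleting coordinate $i$ from $x\in L$
gives $x_{-i}\in L_{-i}$, and $(x_{-i},\ell)$ is $x$ with its $i$th coordinate
set to $\ell$. We write $0_N$ for the zero vector, $1_T$ for the characteristic
vector of $T\subseteq N$, and $1_i$ for $1_{\{i\}}$. The bracket $[P]$ equals $1$
if $P$ is true and $0$ otherwise.

The \emph{support} and the \emph{kernel} of $x$ are $S(x)=\{i\mid x_i>0\}$ and
$K(x)=\{i\mid x_i=k\}$. Their sizes are $s(x)$ and $\kappa(x)$, and $z(x)$ is the
number of zero coordinates of $x$. For $x_{-i}$ these counts are taken over
$N\setminus\{i\}$, so that $z(x_{-i})=n-1-s(x_{-i})$.

A \emph{$k$-ary game} is a function $v:L\to\mathbb{R}$ with $v(0_N)=0$. These
games form a vector space $\G$, with a basis made of the \emph{Dirac games}
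$\delta_x(y)=[y=x]$, $x\neq 0_N$. An \emph{index} is a map
$\phi:\G\to\mathbb{R}^N$.

\section{Choice of a basis: what do we need from it?}\label{Sbasis}

Efficiency will prescribe one number per game, the sum of the indices. We
therefore want games for which the other axioms leave only one number unknown.

Take $n=3$, $k=2$ and $x=(2,1,0)$. In $\delta_x$, attribute $2$ causes a rise and
then an equal fall, and it will receive zero. Attribute $1$ causes a rise and
attribute $3$ a fall, which leaves two unknowns for one equation. The trouble
comes from requiring attribute $3$ to be at level $0$. Dropping this requirement
gives the game $\delta_{(2,1,0)}+\delta_{(2,1,1)}+\delta_{(2,1,2)}$, in which
attribute $3$ has no effect. The whole sum then goes to attribute $1$.

Accordingly, for $x\in L\setminus\{0_N\}$ we define the \emph{cylinder game}
\begin{equation}\label{Ecyl}
c_x(y)=\prod_{j\in S(x)}[y_j=x_j],\qquad\text{that is,}\qquad
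c_x=\sum_{y\in C(x)}\delta_y,
\end{equation}
where $C(x)$ is the set of alternatives that agree with $x$ on $S(x)$. Since
$0_N\notin C(x)$, this is indeed a game. For $k=1$ the cylinder games are
Shapley's unanimity games.

\section{Axiomatization}\label{Saxiom}

We take the axioms of \cite{RGL} in their original order, and record what each
says about $\phi(c_x)$. In Propositions~\ref{PL}--\ref{PE}, $x$ ranges over
$L\setminus\{0_N\}$.

\begin{quote}
\textbf{Linearity axiom (L):} $\phi(v+\alpha w)=\phi(v)+\alpha\phi(w)$ for all
$v,w\in\G$ and $\alpha\in\mathbb{R}$.
\end{quote}

\begin{proposition}\label{PL}
The cylinder games form a basis of $\G$. Hence, under \ax{L}, the vectors
$\phi(c_x)$ determine $\phi$.
\end{proposition}
\begin{proof}
Every $y\in C(x)$ other than $x$ has a larger support than $x$. If the
alternatives are listed by size of support, the matrix expressing the $c_x$ in
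the Dirac basis is therefore triangular, with ones on the diagonal. \qed
\end{proof}

The next two axioms concern attributes without effect and the naming of the
attributes. For a permutation $\sigma$ of $N$, put $\sigma(y)_{\sigma(i)}=y_i$
and $(\sigma\circ v)(\sigma(y))=v(y)$.

\begin{quote}
\textbf{Null axiom (N):} $\phi_i(v)=0$ whenever $v(y+1_i)=v(y)$ for all $y\in L$
with $y_i<k$.

\smallskip
\textbf{Symmetry axiom (S):} $\phi_{\sigma(i)}(\sigma\circ v)=\phi_i(v)$ for all
$v$, $\sigma$ and $i$.
\end{quote}

\begin{proposition}\label{PNS}
Under \ax{N}, $\phi_i(c_x)=0$ if $x_i=0$. Under \ax{S},
$\phi_i(c_x)=\phi_j(c_x)$ if $i,j\in K(x)$.
\end{proposition}
\begin{proof}
In the first case $c_x(y)$ does not depend on $y_i$. In the second, the
transposition of $i$ and $j$ leaves $c_x$ unchanged. \qed
\end{proof}

Invariance makes the importance of an attribute insensitive to a cyclic shift of
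its increments.

\begin{quote}
\textbf{Invariance axiom (I):} For each $i\in N$, we have $\phi_i(v)=\phi_i(w)$
whenever $v,w\in\G$ satisfy
\begin{align}
v(y+1_i)-v(y)&=w(y)-w(y-1_i) &&(y\in L,\ 0<y_i<k),\label{EI1}\\
v(y_{-i},1)-v(y_{-i},0)&=w(y_{-i},k)-w(y_{-i},k-1) &&(y_{-i}\in L_{-i}).\label{EI2}
\end{align}
\end{quote}

\begin{proposition}\label{PI}
Under \ax{L} and \ax{I}, $\phi_i(c_x)=0$ if $0<x_i<k$.
\end{proposition}
\begin{proof}
Write $c_x(y)=g(y_{-i})\,[y_i=x_i]$, and consider the games
\[
v(y)=g(y_{-i})\,[y_i>x_i],\qquad w(y)=g(y_{-i})\,[y_i\geq x_i].
\]
Both sides of \eqref{EI1} equal $c_x(y)$, and both sides of \eqref{EI2} vanish
because $1\leq x_i\leq k-1$. So $\phi_i(v)=\phi_i(w)$, while $c_x=w-v$. \qed
\end{proof}

The last axiom fixes the sum of the indices on Dirac games. In \cite{RGL} this
sum is written $\delta_y(y_{-i},k)-\delta_y(y_{-j},0)$, with $y_i$ a largest and
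$y_j$ a smallest coordinate of $y$. In our notation it reads as follows.

\begin{quote}
\textbf{Efficiency axiom (E):}
$\sum_{i\in N}\phi_i(\delta_y)=[\kappa(y)>0]-[z(y)>0]$ for all
$y\in L\setminus\{0_N\}$.
\end{quote}

\begin{proposition}\label{PE}
Under \ax{L}, \ax{N}, \ax{S}, \ax{I} and \ax{E},
\begin{equation}\label{Ebasis}
\phi_i(c_x)=
\begin{cases}
k^{\,n-s(x)}/\kappa(x) & \text{if } i\in K(x),\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
By Propositions~\ref{PNS} and~\ref{PI}, the attributes outside $K(x)$ receive
zero and those in $K(x)$ receive equal amounts. If $K(x)\neq\varnothing$, every
$y\in C(x)$ has $\kappa(y)>0$. By \eqref{Ecyl}, \ax{L} and \ax{E}, the sum
$\sum_i\phi_i(c_x)$ then counts the $y\in C(x)$ with no zero coordinate, and
there are $k^{\,n-s(x)}$ of them. \qed
\end{proof}

We arrive at Theorem~1 of \cite{RGL}, together with its converse.

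\begin{theorem}\label{Tmain}
An index $\phi$ on $\G$ satisfies \ax{L}, \ax{N}, \ax{S}, \ax{I} and \ax{E} if
and only if $\phi=\Phi$, where, for all $v\in\G$ and $i\in N$,
\[
\Phi_i(v)=\sum_{y_{-i}\in L_{-i}}
\frac{(n-s(y_{-i})-1)!\;\kappa(y_{-i})!}{(n+\kappa(y_{-i})-s(y_{-i}))!}
\,\big(v(y_{-i},k)-v(y_{-i},0)\big).
\]
\end{theorem}
\begin{proof}
By Propositions~\ref{PL} and~\ref{PE}, at most one index satisfies the axioms. So
it suffices to show that $\Phi$ does.

Axioms \ax{L} and \ax{N} are immediate. The weight of $y_{-i}$ is
$\kappa!\,z!/(\kappa+z+1)!$, where $\kappa=\kappa(y_{-i})$ and $z=z(y_{-i})$. It
depends on these two counts only, which gives \ax{S}. Summing \eqref{EI1} over
$y_i$ and adding \eqref{EI2} gives
$v(y_{-i},k)-v(y_{-i},0)=w(y_{-i},k)-w(y_{-i},0)$, hence \ax{I}.

For \ax{E}, let $a=\kappa(y)$ and $b=z(y)$. In the game $\delta_y$, each of the
$a$ attributes with $y_i=k$ receives $(a-1)!\,b!/(a+b)!$, each of the $b$
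attributes with $y_i=0$ receives $-a!\,(b-1)!/(a+b)!$, and the others receive
zero. Thus
\[
\sum_{i\in N}\Phi_i(\delta_y)=\frac{a!\,b!}{(a+b)!}\,\big([a>0]-[b>0]\big).
\]
If the last factor is nonzero, then $a=0$ or $b=0$, and the fraction equals $1$.
This is \ax{E}. \qed
\end{proof}

\begin{remark}\label{Rquant}
In \cite{RGL}, the words ``for all $i\in N$'' stand inside the hypothesis of
\ax{I}. They might suggest that \eqref{EI1} and \eqref{EI2} must hold for all
attributes at once. When restating the axiom in \cite[Section~4]{RGLint}, the
same authors write ``for some $i\in N$'', which is the form used above.

With the other reading the theorem would be false. Let $n=k=2$, and for
$a,b\in\{1,2\}$ put
\[
D_{ab}(v)=v(a,b)-v(a-1,b)-v(a,b-1)+v(a-1,b-1).
\]
Let $\lambda=D_{12}-D_{21}$. This linear form vanishes when either attribute is
null, and changes sign when the attributes are exchanged. Hence
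$\psi=\Phi+(\lambda,-\lambda)$ satisfies \ax{L}, \ax{N}, \ax{S} and \ax{E}. If
\eqref{EI1} and \eqref{EI2} hold for both attributes, then
$D_{ab}(v)=D_{3-a,b}(w)=D_{a,3-b}(w)$. This gives
$D_{12}(v)=D_{22}(w)=D_{21}(v)$ and $D_{12}(w)=D_{11}(v)=D_{21}(w)$, so
$\lambda(v)=\lambda(w)=0$ and $\psi(v)=\psi(w)$. Yet $\psi\neq\Phi$, since
$\lambda(\delta_{(0,2)})=-1$.
\end{remark}

\section{Interpretation}\label{Sinter}

Nothing in this section is needed for Theorem~\ref{Tmain}. We first read
\eqref{Ebasis} as a sharing rule. Write $v=\sum_{x\neq 0_N}d^v(x)\,c_x$. The
coordinates $d^v(x)$ play the role of Harsanyi's dividends \cite{Harsanyi}, and
\[
\Phi_i(v)=\sum_{x\in L,\ x_i=k}\frac{k^{\,n-s(x)}}{\kappa(x)}\,d^v(x).
\]
So each dividend is scaled by a factor $k$ for every attribute that it leaves
free, and is then split equally among the attributes at the top level.

The basis also explains the description of $\Phi$ by unit cells given in
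\cite[Section~5]{RGL}. For $q\in Q=\{0,\ldots,k-1\}^N$, let $\mu^v_q$ be the
classical game $T\mapsto v(q+1_T)-v(q)$. Recall that the Shapley value
$\phi^{Sh}$ is linear, and that for $K\neq\varnothing$ it gives $[i\in K]/|K|$ to
player $i$ in the game $T\mapsto[K\subseteq T]$.

\begin{corollary}\label{Ccell}
For all $v\in\G$, $\Phi(v)=\sum_{q\in Q}\phi^{Sh}(\mu^v_q)$.
\end{corollary}
\begin{proof}
By linearity we may take $v=c_x$. The condition $c_x(q+1_T)=1$ fixes $q_j$ for
$j\in S(x)$ and leaves the other coordinates free. It can be met in $Q$ exactly
when $K(x)\subseteq T$. Hence
\[
\sum_{q\in Q}\mu^v_q(T)=k^{\,n-s(x)}\big([K(x)\subseteq T]-[K(x)=\varnothing]\big),
\]
and the Shapley value of this game is \eqref{Ebasis}. \qed
\end{proof}

Summing over the attributes gives
$\sum_i\Phi_i(v)=\sum_{q\in Q}\big(v(q+1_N)-v(q)\big)$. This identity is taken as
the efficiency axiom in \cite{RGLint}. On Dirac games it reduces to \ax{E}, so
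Theorem~\ref{Tmain} holds with either form of the axiom.

\section{Related works}\label{Srela}

The index, the axioms and the theorem are due to Ridaoui, Grabisch and Labreuche
\cite{RGL}, where the proofs are omitted. Their route is recorded in
\cite[Propositions~1--5]{RGL} and again in \cite[Theorem~2]{RGLint}. It
represents $\phi_i$ successively in terms of the values of $v$, of its unit
increments, and of its differences between the extreme levels. Symmetry then
reduces the weights to numbers $p_{n_0,\ldots,n_k}$, indexed by how many of the
other attributes lie at each level. Applied to a Dirac game with $n_\ell$
coordinates at level $\ell$, efficiency becomes
\[
n_k\,p_{n_0,\ldots,n_{k-1},n_k-1}=n_0\,p_{n_0-1,n_1,\ldots,n_k}
\qquad(n_0,n_k>0),
\]
a recurrence to be solved from the boundary cases $n_0n_k=0$. The proof above
needs none of these representations, and Proposition~\ref{PL} takes the place of
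the recurrence. The index is also axiomatized in \cite{RGLgai,GLR}. We have not
examined the proofs in those two papers, and our comparison refers to the route
just described.

Corollary~\ref{Ccell} is known as well. It is the single-attribute case of
\cite[Proposition~6]{RGLint}, which is obtained there from a binomial identity
proved with Beta integrals.

The method of finding a basis on which null players, symmetry and efficiency
leave no freedom is Shapley's \cite{Shapley}. Bases have been tailored to the
same end for other classes of games, for instance by Skibski \cite{Skibski} for
games with externalities. The cylinder functions are themselves familiar: they
are the usual indicator coding of categorical variables and their interactions,
with $0$ as reference level. What we add is the observation that invariance makes
Shapley's argument work on this basis.

\section{Conclusion}

In a cylinder game, the null axiom disposes of the attributes at level $0$,
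invariance disposes of those at intermediate levels, and symmetry and efficiency
fix the share of those at level $k$. This is the whole uniqueness argument for
the importance index of \cite{RGL}. It would be natural to try the same basis on
the interaction index of \cite{RGLint}.

\end{document}
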